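# Maximal monotonicity of bifunctions and convex compactness of the unit ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alizadeh and Hadjisavvas proved that a BO-maximal monotone bifunction on a reflexive space is maximal monotone if it is convex and lower semicontinuous in its second variable. Let $X$ be any Banach space and $\tau$ a vector topology, weaker than the norm topology, for which the unit ball is closed. We show that this statement, with lower semicontinuity taken with respect to $\tau$, is true if and only if the unit ball is convexly compact for $\tau$. No condition is imposed on the domain, and $\tau$ need not be locally convex, so $L^1$ with convergence in measure is covered. When the ball is $\tau$-compact, convexity can be replaced by a diagonal inequality. For $\tau$-lower semicontinuous BO-maximal bifunctions, this inequality is then necessary and sufficient for the associated operator to be maximal monotone of type (FPV).

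**Keywords:** Monotone bifunction; Maximal monotone operator; Convex compactness; Convergence in measure; Type (FPV)

**AMS Subject Classification:** 47H05; 46B10; 90C33

## 1. Introduction

Let $X$ be a real Banach space. A bifunction $F$ on $X$ is monotone if $F(x,y)\le -F(y,x)$ for all $x,y$. It then generates the monotone operator
$$A^F(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le F(x,y),\ \forall y\in X\},$$
and $F$ is called maximal monotone if $A^F$ is so. A weaker property, which goes back to Blum and Oettli [4] and is usually easy to check, is BO-maximality. It requires that, for all $(x,x^*)\in X\times X^*$,
$$F(y,x)+\langle x^*,y-x\rangle\le0,\ \forall y\in X\quad\Longrightarrow\quad x^*\in A^F(x).\tag{1}$$

Extending results of [1, 6, 12], Alizadeh and Hadjisavvas [2, Theorem 3.5] showed by means of the Fitzpatrick transform that the two properties coincide if $X$ is reflexive and the functions $F(x,\cdot)$ are convex and lower semicontinuous (lsc). In reflexive spaces, maximality has also been characterized by the solvability of perturbed equilibrium problems [11].

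In general Banach spaces, Boţ and Grad [6] replaced reflexivity by the assumption that the domain is closed and convex with nonempty strong quasi-relative interior. They also dispensed with convexity when $D(A^F)=X$ and $F(\cdot,y)$ is upper hemicontinuous. Another available tool is the bidual criterion of Marques Alves and Svaiter [13], which produces only operators of type (NI) [14]. The reflexive theory cannot be taken for granted in this setting. Yang [17] recently disproved Rockafellar's sum conjecture, and Boţ [5] exhibited a maximal monotone operator that is not of type (FPV) and whose domain has nonconvex closure.

In this paper the domain is left arbitrary, and we ask for which topologies of semicontinuity the theorem of [2] holds. Theorem 4.3 answers this for all vector topologies $\tau$ that are weaker than the norm topology and make the unit ball closed: *the theorem holds exactly when the ball is convexly compact for $\tau$*. In that case $A^F$ is also of type (FPV), and its domain has convex closure. The theorem of [2] corresponds to the weak topology of a reflexive space. Another instance is convergence in measure on $L^1[0,1]$, for which no nonzero linear functional is continuous.

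We also weaken the other assumption of [2]. For a $\tau$-compact ball, Theorem 3.4 gives the exact substitute for convexity. In particular, a monotone bifunction on a reflexive space that is weakly lsc in its second variable is maximal monotone if and only if it satisfies (1) and the inequality (2) below.

Several ideas are borrowed. The term "convex compactness" and its combination with the KKM lemma are taken from Žitković [20]; for $L^1$ the property is due to Bukhvalov and Lozanovskii [8]. Inequality (2) is a form of the diagonal concavity of Zhou and Chen [19]. Penalization around a segment is in the spirit of Zagrodny [18] and Simons [16]. The converse uses a transfinite version of Gossez's skew form [10] and a variant of Edelstein's asymptotic center [9].

We denote by $B$ the closed unit ball of $X$ and by $\operatorname{co}K$ the convex hull of $K$. Boundedness always refers to the norm, as do topological terms when no topology is named.

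## 2. Admissible topologies and controlled bifunctions

We work in the framework of [2]. All bifunctions $F:X\times X\to\overline{\mathbb R}$ are *normal*: there is a nonempty set $D(F)$ such that $F(x,y)=-\infty$ exactly when $x\notin D(F)$. Assumptions on $F(x,\cdot)$ are always meant for every $x\in D(F)$.

A monotone $F$ is finite on $D(F)\times D(F)$, and $D(A^F)\subseteq D(F)$. A pair satisfying the premise of (1) is monotonically related to $\operatorname{gr}A^F$, so maximal monotone bifunctions are BO-maximal.

A function $F:C\times C\to\mathbb R$ is regarded as a normal bifunction by setting $F(x,y)=-\infty$ for $x\notin C$, and $F(x,y)=+\infty$ for $x\in C$, $y\notin C$. The premise of (1) then forces $x\in C$. Consequently, if $F$ is *skew*, that is, $F(x,y)=-F(y,x)$ on $C\times C$, then $F$ is BO-maximal monotone.

**Definition 2.1:** A vector topology $\tau$ on $X$ is *admissible* if it is weaker than or equal to the norm topology and $B$ is $\tau$-closed. We call $B$ *convexly $\tau$-compact* if every family of $\tau$-closed convex subsets of $B$ with the finite intersection property has a common point.

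From now on $\tau$ is admissible. It is then Hausdorff, and the norm is $\tau$-lsc. By scaling, convex compactness of $B$ passes to every bounded $\tau$-closed convex set, and so does compactness.

**Definition 2.2:** A bifunction $F$ is *$\tau$-controlled* if there is a continuous convex function $q:X\to\mathbb R$ such that, for each $x\in D(F)$, the function $F(x,\cdot)+q$ is $\tau$-lsc on bounded sets.

This holds with $q=0$ if the functions $F(x,\cdot)$ are $\tau$-lsc. It always implies that they are lsc.

Let $\Lambda$ be the set of finitely supported probability measures on $D(F)$. For $\lambda\in\Lambda$ put
$$b(\lambda)=\sum_y\lambda(y)\,y,\qquad F(\lambda,x)=\sum_y\lambda(y)F(y,x)\in(-\infty,+\infty],$$
where the sums run over the support of $\lambda$.

**Definition 2.3:** A bifunction $F$ satisfies the *diagonal inequality* if
$$F(\lambda,b(\lambda))\le0,\quad\forall\lambda\in\Lambda.\tag{2}$$

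**Remark 1:** If $F$ is monotone and $F(x,\cdot)$ is convex, then (2) holds, since
$$F(\lambda,b(\lambda))\le\sum_{y,z}\lambda(y)\lambda(z)F(y,z)\le0.$$

Finally, a maximal monotone operator $T$ is of *type (FPV)* [16] if, for every open convex set $U$ meeting $D(T)$ and every $(z,z^*)\in U\times X^*$, the condition
$$\langle x^*-z^*,x-z\rangle\ge0\quad\text{for all }(x,x^*)\in\operatorname{gr}T\text{ with }x\in U\tag{3}$$
implies $z^*\in T(z)$.

## 3. Maximal monotonicity of controlled bifunctions

We treat two situations together:

**(a)** $B$ is convexly $\tau$-compact and $F(x,\cdot)$ is convex;

**(b)** $B$ is $\tau$-compact and $F$ satisfies (2).

**Lemma 3.1:** *Let $F$ be BO-maximal monotone and assume (a) or (b). Let $N$ be a bounded $\tau$-closed convex set with $\operatorname{int}N\cap\operatorname{co}D(F)\ne\emptyset$. Let $g:X\to\mathbb R$ be continuous and convex, with $F(y,\cdot)+g$ $\tau$-lsc on $N$ for each $y\in D(F)$. Then there exist $x\in N$ and $x^*\in A^F(x)$ such that*
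$$\langle x^*,x-y\rangle\le g(y)-g(x),\quad\forall y\in N.\tag{4}$$

**Proof:** For $\lambda\in\Lambda$ with $b(\lambda)\in N$, set
$$S_\lambda=\{x\in N:F(\lambda,x)+g(x)\le g(b(\lambda))\}.$$
These sets are $\tau$-closed, hence closed. In case (a) they are also convex.

Take finitely many such measures $\lambda_j$ and weights $s_j>0$ with sum $1$. Put $\lambda=\sum_j s_j\lambda_j$ and $x=b(\lambda)\in N$. Inequality (2) holds in both cases, so the convexity of $g$ gives
$$\sum_js_j\bigl[F(\lambda_j,x)+g(x)-g(b(\lambda_j))\bigr]\le F(\lambda,b(\lambda))\le0.$$
Thus $x\in S_{\lambda_j}$ for some $j$. Apply the KKM lemma to the preimages of the $S_{\lambda_j}$ under the map $s\mapsto\sum_js_jb(\lambda_j)$ on the standard simplex. It shows that the sets $S_\lambda$ have the finite intersection property. By (a) or (b), they have a common point $x$.

The nonempty convex sets
$$P=\{(b(\lambda),r):\lambda\in\Lambda,\ r\in\mathbb R,\ r\le F(\lambda,x)\},$$
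$$Q=\{(y,r):y\in\operatorname{int}N,\ r>g(y)-g(x)\}$$
are therefore disjoint, and $Q$ is open. A closed hyperplane separates them. It is not vertical, because $\operatorname{int}N$ meets $\operatorname{co}D(F)$. Hence there are $x^*\in X^*$ and $\beta\in\mathbb R$ with
$$F(y,x)\le\beta+\langle x^*,x-y\rangle,\quad\forall y\in D(F),$$
$$\beta+\langle x^*,x-y\rangle\le g(y)-g(x),\quad\forall y\in N.$$
Here the second inequality has been extended from $\operatorname{int}N$ to $N$ by continuity. Taking $y=x$ in it gives $\beta\le0$. The first inequality and (1) now give $x^*\in A^F(x)$. In particular $x\in D(F)$ and $F(x,x)\ge0$, so the first inequality at $y=x$ yields $\beta\ge0$. Thus $\beta=0$, and (4) follows. $\square$

**Theorem 3.2:** *Let $F$ be BO-maximal monotone and $\tau$-controlled, and assume (a) or (b). Then $A^F$ is maximal monotone of type (FPV), and*
$$\overline{D(A^F)}=\overline{\operatorname{co}}\,D(F).\tag{5}$$

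**Proof:** Let $q$ be as in Definition 2.2. Applying Lemma 3.1 with $g=q$ and $N=y+rB$, for $y\in\operatorname{co}D(F)$ and arbitrary $r>0$, gives (5).

Let $U$ be an open convex set meeting $D(F)$, and let $(z,z^*)\in U\times X^*$ satisfy (3) for $T=A^F$. We show that $z^*\in A^F(z)$. This gives maximality (take $U=X$) as well as type (FPV). The hypotheses are invariant under translation, so we assume $z=0$.

*Claim.* If $w\in U$, $[0,w]\cap D(F)\neq\emptyset$ and $\varepsilon>0$, then there is $x^*\in A^F(0)$ with $\langle z^*,w\rangle\le\langle x^*,w\rangle+\varepsilon$.

Since $q$ is continuous and convex, there is $v^*\in\partial q(0)$ such that $\langle v^*,w\rangle$ equals the directional derivative $q'(0;w)$. Put $u^*=z^*+v^*$ and
$$h(x)=\min_{0\le t\le1}\bigl\{(\|u^*\|+1)\|x-tw\|+t(\varepsilon-\langle u^*,w\rangle)\bigr\}.$$
The function $h$ is convex and Lipschitz. It is $\tau$-lsc, because the expression in braces is lsc on $(X,\tau)\times[0,1]$ and $[0,1]$ is compact. Moreover,
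$$h(x)+\langle u^*,x\rangle\ge\min_{0\le t\le1}\{\|x-tw\|+\varepsilon t\},\quad\forall x\in X,\tag{6}$$
$$h(tw)\le t(\varepsilon-\langle u^*,w\rangle),\quad\forall t\in[0,1].\tag{7}$$
In particular $h(0)=0$. The right-hand side of (6) is positive for $x\ne0$, and $q-q(0)\ge v^*$. Hence $g=q-q(0)+h$ satisfies
$$g(0)=0,\qquad g(x)+\langle z^*,x\rangle>0,\quad\forall x\ne0.\tag{8}$$

Choose $r>0$ with $N=[0,w]+rB\subseteq U$. As the sum of a $\tau$-compact set and a $\tau$-closed set, $N$ is $\tau$-closed. Lemma 3.1 provides $x\in N$ and $x^*\in A^F(x)$ satisfying (4). By (3), and by (4) with $y=0$,
$$0\le\langle x^*-z^*,x\rangle\le-g(x)-\langle z^*,x\rangle.$$
In view of (8), $x=0$. Now (4) with $y=tw$, together with (7), gives
$$-\langle x^*,w\rangle\le\frac{q(tw)-q(0)}t+\varepsilon-\langle z^*+v^*,w\rangle,\quad 0<t\le1.$$
Letting $t\downarrow0$ proves the claim.

Applying the claim to some $w\in U\cap D(F)$ shows that $0\in D(A^F)\subseteq D(F)$. Therefore the claim applies to every $w\in U$. Given $y\in X$, take $s>0$ with $sy\in U$. For each $\varepsilon>0$ we obtain $x^*\in A^F(0)$ with
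$$\langle z^*,y\rangle\le\langle x^*,y\rangle+\varepsilon/s\le F(0,y)+\varepsilon/s.$$
Hence $z^*\in A^F(0)$. $\square$

The diagonal inequality is necessary for this conclusion, in every Banach space.

**Proposition 3.3:** *Let $F$ be monotone with $F(x,\cdot)$ lsc. If $A^F$ is maximal monotone of type (FPV), then (2) holds.*

**Proof:** Fix $\lambda\in\Lambda$, and put $z=b(\lambda)$ and $f=F(\lambda,\cdot)$. For $(x,x^*)\in\operatorname{gr}A^F$ and $y\in D(F)$ we have $F(y,x)\le-F(x,y)\le\langle x^*,x-y\rangle$. Averaging over $y$ gives
$$f(x)\le\langle x^*,x-z\rangle,\quad\forall(x,x^*)\in\operatorname{gr}A^F.\tag{9}$$

Suppose that $f(z)>0$. Then $z\notin D(A^F)$ by (9). Take $w\in D(A^F)$, so that $w\ne z$. The lsc function $f$ is positive near $z$ and bounded below on $[z,w]$. Hence, if $u^*\in X^*$ is chosen with $\langle u^*,w-z\rangle$ large enough, then $f(x)+\langle u^*,x-z\rangle>0$ on $[z,w]$. By lower semicontinuity and compactness, the same holds on an open convex set $U\supseteq[z,w]$.

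By (9), the pair $(z,-u^*)$ satisfies (3). Thus $-u^*\in A^F(z)$, a contradiction. $\square$

**Theorem 3.4:** *Let $B$ be $\tau$-compact, and let $F$ be monotone and $\tau$-controlled. Then $A^F$ is maximal monotone of type (FPV) if and only if $F$ is BO-maximal and satisfies (2).*

*In particular, if $X$ is reflexive and $F$ is monotone with $F(x,\cdot)$ weakly lsc, then $F$ is maximal monotone if and only if it is BO-maximal and satisfies (2).*

**Proof:** The first assertion combines Theorem 3.2 and Proposition 3.3. For the second, take $\tau$ to be the weak topology. On a reflexive space every maximal monotone operator is of type (FPV), by the sum theorem of [15] and [16, Theorem 44.1]. $\square$

The next example shows that weak lower semicontinuity cannot be replaced here by norm continuity. So compactness in (b) cannot be replaced by convex compactness.

**Example 3.5:** Let $H=\ell^2$. There is an $L$-Lipschitz retraction $R$ of its unit ball $B_H$ onto its unit sphere, for some $L$ [3]. On $B_H\times B_H$ put
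$$f(u,v)=\langle Ru,v-u\rangle-L\|v-u\|^2.$$
The Lipschitz bound shows that $f$ is monotone. It also gives (2), because for $\bar u=\sum_i\lambda_iu_i$,
$$\sum_i\lambda_i\langle Ru_i,\bar u-u_i\rangle=\sum_i\lambda_i\langle Ru_i-R\bar u,\bar u-u_i\rangle\le L\sum_i\lambda_i\|\bar u-u_i\|^2.$$
In the Hilbert space $X=\ell^2(H)$, let $C=\{x:\|x_n\|\le2^{-n},\ \forall n\}$ and
$$F(x,y)=\sum_n2^{-n}f(2^nx_n,2^ny_n),\quad x,y\in C.$$
Then $F$ is continuous on $C\times C$, monotone, and satisfies (2).

Suppose that $(x,x^*)$ satisfies the premise of (1). Then $x\in C$. Fix $n$ and put $u=2^nx_n$. Varying only the $n$th coordinate gives $f(v,u)+\langle x_n^*,v-u\rangle\le0$ for $v\in B_H$. Replace $v$ by $u+t(v-u)$, divide by $t$ and let $t\downarrow0$. This shows that $x_n^*-Ru$ is normal to $B_H$ at $u$. Hence either $x_n^*=Ru$, or $\|u\|=1$ and $x_n^*=(1+s)u$ with $s\ge0$. Thus $\|x_n^*\|\ge1$ for all $n$, which is impossible.

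The premise of (1) therefore never holds. So $F$ is BO-maximal, and $\operatorname{gr}A^F=\emptyset$ by monotonicity.

## 4. The characterization by convex compactness

We now show that the compactness assumption in (a) is necessary. Since $(X,\tau)$ may have trivial dual, the construction uses convex functions instead of separating functionals.

Let $\kappa$ be a limit ordinal. A *profile* on $\kappa$ is a nondecreasing family $a=(a_\alpha)_{\alpha<\kappa}$ in $[0,1]$ such that $a_0=0$, $\sup_\alpha a_\alpha=1$, and $a_\gamma=\sup_{\alpha<\gamma}a_\alpha$ for each limit ordinal $\gamma<\kappa$. Products of profiles are profiles. Transfinite induction gives
$$\sum_{\alpha<\gamma}(a_{\alpha+1}-a_\alpha)=a_\gamma\quad(\gamma<\kappa),\qquad\sum_{\alpha<\kappa}(a_{\alpha+1}-a_\alpha)=1.\tag{10}$$

**Lemma 4.1:** *Suppose that $B$ is not convexly $\tau$-compact. Then there are a nonempty $\tau$-closed convex set $C\subseteq B$, a limit ordinal $\kappa$, and convex $\tau$-lsc functions $p_\alpha:C\to[0,1]$, $\alpha<\kappa$, such that each $p_\alpha$ vanishes somewhere on $C$ and $p(x)=(p_\alpha(x))_{\alpha<\kappa}$ is a profile for every $x\in C$.*

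**Proof:** *Case 1: some decreasing sequence $(K_n)_{n\ge0}$ of nonempty $\tau$-closed convex subsets of $B$ has empty intersection.*

Choose $x_n\in K_n$. Let $\Delta\subseteq\ell^1$ be the set of probability vectors, and put $\pi(a)=\sum_ja_jx_j$ and $C=\pi(\Delta)$. We first prove:

$(*)$ If $(a^i)$ is a net in $\Delta$ and $\pi(a^i)\to x$ in $\tau$, then a subnet converges in $\ell^1$ to some $a\in\Delta$ with $\pi(a)=x$.

Pass to a subnet converging coordinatewise to some $a$. Put $s_n=1-\sum_{j<n}a_j$ and $s=\lim s_n\ge0$, and suppose that $s>0$. For fixed $n$, the points
$$\frac{\pi(a^i)-\sum_{j<n}a^i_jx_j}{1-\sum_{j<n}a^i_j}$$
are eventually defined. They are countable convex combinations of the $x_j$ with $j\ge n$, so they lie in $K_n$. Their $\tau$-limit
$$w_n=\frac1{s_n}\Bigl(x-\sum_{j<n}a_jx_j\Bigr)$$
also lies in $K_n$. The sequence $(w_n)$ converges in norm, and its limit belongs to every $K_n$. This is a contradiction, so $s=0$ and $a\in\Delta$. Coordinatewise convergence within $\Delta$ implies convergence in $\ell^1$. Hence $\pi(a^i)\to\pi(a)$ in norm, and $\pi(a)=x$ because $\tau$ is Hausdorff. This proves $(*)$.

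By $(*)$, the convex set $C$ is $\tau$-closed and the fibres of $\pi$ in $\Delta$ are compact. Take $\kappa=\omega$ and
$$p_n(x)=\min\Bigl\{\sum_{j<n}a_j:a\in\Delta,\ \pi(a)=x\Bigr\}.$$
These functions are convex and nondecreasing in $n$, with $p_0=0$ and $p_n(x_n)=0$. They are $\tau$-lsc by $(*)$. Tails are uniformly small on compact subsets of $\ell^1$, so $p_n(x)\to1$ for every $x\in C$.

*Case 2: every such sequence has a common point.*

Let $\kappa$ be the least cardinality of a family $(L_\alpha)_{\alpha<\kappa}$ of $\tau$-closed convex subsets of $B$ that has the finite intersection property and no common point. By minimality, the sets
$$K_\alpha=B\cap\bigcap_{\beta<\alpha}L_\beta,\quad\alpha<\kappa,$$
are nonempty. They decrease and have empty intersection. By the assumption of this case, $\kappa$ has uncountable cofinality.

Let $d_\alpha$ be the largest $\tau$-lsc minorant of $\operatorname{dist}(\cdot,K_\alpha)$. It is convex, since its epigraph is the closure of a convex set. It is nonnegative, nondecreasing in $\alpha$, at most $2$ on $B$, and zero on $K_\alpha$.

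If $x\notin K_\alpha$, take a $\tau$-neighbourhood $V$ of $0$ with $(x+V+V)\cap K_\alpha=\emptyset$, and $\varepsilon>0$ with $\varepsilon B\subseteq V$. Then $\operatorname{dist}(\cdot,K_\alpha)\ge\varepsilon$ on $x+V$, so $d_\alpha(x)\ge\varepsilon$. Consequently $\rho=\sup_\alpha d_\alpha$ is convex, $\tau$-lsc, everywhere positive, and at most $2$ on $B$.

The numbers $m_\alpha=\inf_{K_\alpha}\rho$ are nondecreasing and bounded. Since the cofinality of $\kappa$ is uncountable, there are $\alpha_0$ and $m$ with $m_\alpha=m$ for all $\alpha\ge\alpha_0$. For such $\alpha$, the nonempty sets $K_\alpha\cap\{\rho\le m+1/n\}$, $n\ge1$, have a common point. So $\rho$ attains the value $m$ on $K_\alpha$, and in particular $m>0$.

Put $C=K_{\alpha_0}\cap\{\rho\le m\}$. This $\tau$-closed convex set meets every $K_\alpha$, and $\rho=m$ on it. On $C$ define
$$p_0=0,\qquad p_\alpha=\frac1m\sup_{\beta<\alpha}d_\beta\quad(\alpha>0).$$
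These functions are convex and $\tau$-lsc, each $p(x)$ is a profile, and $p_\alpha$ vanishes on $C\cap K_\alpha$. $\square$

**Proposition 4.2:** *If $B$ is not convexly $\tau$-compact, then there are a nonempty $\tau$-closed convex set $C\subseteq B$ and a skew function $F:C\times C\to[-1,1]$, convex and $\tau$-lsc in its second variable, with $\operatorname{gr}A^F=\emptyset$.*

**Proof:** Take $C$, $\kappa$ and $p$ from Lemma 4.1. For profiles $a,b$ define
$$S(a,b)=\sum_{\alpha<\kappa}(a_{\alpha+1}-a_\alpha)(b_\alpha+b_{\alpha+1})-1.$$
By (10), $|S|\le1$. Applying (10) to the profile $ab$ gives
$$S(a,b)+S(b,a)=2\sum_{\alpha<\kappa}(a_{\alpha+1}b_{\alpha+1}-a_\alpha b_\alpha)-2=0.$$

Suppose that $\theta\geq0$ and $b_\alpha\le\theta a_\alpha$ for all $\alpha\le\gamma$. In the definition of $S(a,b)$, the terms with $\alpha<\gamma$ then add up to at most $\theta\sum_{\alpha<\gamma}(a_{\alpha+1}^2-a_\alpha^2)\le\theta$. The remaining terms add up to at most $2(1-a_\gamma)$. Thus
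$$S(a,b)\le-(1-\theta)+2(1-a_\gamma).\tag{11}$$

Let $c_n>0$, $n\ge1$, be the Taylor coefficients of $1-\sqrt{1-s}$ at $0$. Then $\sum_nc_n=1$ and
$$\sum_{n\ge1}c_n(1-s^n)=\sqrt{1-s},\quad 0\le s\le1.\tag{12}$$
Taking powers of profiles coordinatewise, define
$$F(x,y)=\sum_{n\ge1}c_n\,S\bigl(p(x)^n,p(y)^n\bigr),\quad x,y\in C.$$
This function is skew and $|F|\le1$. For fixed $x$, the function $F(x,\cdot)+1$ is a sum, with nonnegative coefficients, of the nonnegative convex $\tau$-lsc functions $p_\alpha^n$. As the supremum of its finite partial sums, it is convex and $\tau$-lsc.

Fix $x\in C$ and $t\in(0,1)$. Choose $\gamma$ with $1-p_\gamma(x)\le t/16$, and $z\in C$ with $p_\gamma(z)=0$. Put $y=(1-t)x+tz$. For $\alpha\le\gamma$ we have $p_\alpha(z)=0$, so $p_\alpha(y)\le(1-t)p_\alpha(x)$ by convexity. Using (11) with $\theta=(1-t)^n$ and then (12), we obtain
$$F(x,y)\le-\sqrt t+2\sqrt{1-p_\gamma(x)}\le-\tfrac12\sqrt t.$$
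Since $\|y-x\|\le2t$, any $x^*\in A^F(x)$ would satisfy $\|x^*\|\ge1/(4\sqrt t)$. As $t$ is arbitrary, $A^F(x)=\emptyset$. $\square$

We can now prove the main result.

**Theorem 4.3:** *Let $X$ be a Banach space and $\tau$ an admissible topology on $X$. The following are equivalent:*

*(i) $B$ is convexly $\tau$-compact.*

*(ii) For every $\tau$-controlled BO-maximal monotone bifunction $F$ with $F(x,\cdot)$ convex, $A^F$ is maximal monotone of type (FPV) and satisfies (5).*

*(iii) Every BO-maximal monotone bifunction $F$ with $F(x,\cdot)$ convex and $\tau$-lsc is maximal monotone.*

*(iv) For every nonempty $\tau$-closed convex set $C\subseteq B$ and every bounded skew $F:C\times C\to\mathbb R$ with $F(x,\cdot)$ convex and $\tau$-lsc, the graph of $A^F$ is nonempty.*

**Proof:** Theorem 3.2 gives (i)$\Rightarrow$(ii), and taking $q=0$ gives (ii)$\Rightarrow$(iii). A bifunction as in (iv) is BO-maximal. Its extension is convex and $\tau$-lsc in the second variable, because $C$ is convex and $\tau$-closed. Since maximal monotone operators have nonempty graphs, (iii)$\Rightarrow$(iv). Finally, (iv)$\Rightarrow$(i) is Proposition 4.2. $\square$

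For weak topologies, Theorem 4.3 characterizes preduals.

**Corollary 4.4:** *Let $Z$ be a closed subspace of $X^*$ such that the canonical map $X\to Z^*$ is an isometry. Statement (iii) holds for $\tau=\sigma(X,Z)$ if and only if this map is onto.*

**Proof:** The isometry assumption makes $\sigma(X,Z)$ admissible. If the map is onto, then $B$ is $\tau$-compact by Alaoglu's theorem, so (iii) holds.

Conversely, assume (iii), hence (i), and let $\zeta$ belong to the unit ball of $Z^*$. By the bipolar theorem, $B$ is weak* dense in that ball. So the sets $\{x\in B:|\langle z,x\rangle-\zeta(z)|\le\varepsilon\}$, for $z\in Z$ and $\varepsilon>0$, have the finite intersection property. Any common point represents $\zeta$. $\square$

For $Z=X^*$ this is Theorem 3.5 of [2] together with its converse. The "if" part of Corollary 4.4 is closely related to the theory of operators of type (NI) on the predual [13, 14]. The next result requires no predual.

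**Corollary 4.5:** *Let $\mu$ be a finite measure, and let $F$ be a BO-maximal monotone bifunction on $L^1(\mu)$ with $F(x,\cdot)$ convex. Suppose that $F(x,\cdot)=f_x+\ell_x$, where $f_x$ is lsc on bounded sets for convergence in measure and $\ell_x$ is Lipschitz with a constant $L$ independent of $x$. Then $A^F$ is maximal monotone of type (FPV), and (5) holds.*

**Proof:** The topology $\tau$ of convergence in measure is metrizable, and it is admissible by Fatou's lemma. By the Bukhvalov–Lozanovskii theorem [8], a family of bounded convex subsets of $L^1(\mu)$ that are closed in measure has a common point whenever it has the finite intersection property. Thus (i) of Theorem 4.3 holds.

If $y_n\to y$ in measure, then $\|y_n\|-\|y_n-y\|\to\|y\|$ by dominated convergence; this is the simplest case of the Brezis–Lieb lemma [7]. Hence
$$\ell_x(y_n)+L\|y_n\|\ge\ell_x(y)+L(\|y_n\|-\|y_n-y\|)\longrightarrow\ell_x(y)+L\|y\|.$$
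So $F$ is $\tau$-controlled with $q=L\|\cdot\|$, and (ii) applies. $\square$

**Example 4.6:** In $L^1[0,1]$ let $C=\{x\ge0:\|x\|\le1\}$. Let $k$ be a measurable kernel with $k(s,t)=-k(t,s)$ and $|k|\le1$. On $C\times C$ put
$$\begin{aligned}F(x,y)={}&\iint\operatorname{sgn}(s-t)\,x(s)y(t)\,ds\,dt+\int(x-y)\\&+\frac12\iint k(s,t)\sqrt{x(s)y(t)}\,ds\,dt+\frac12\int(\sqrt x-\sqrt y).\end{aligned}$$
This function is skew, hence BO-maximal. On $C$, the function $F(x,\cdot)$ is the sum of a $2$-Lipschitz affine function and of $y\mapsto-\int m_x\sqrt y$, where
$$m_x(t)=\tfrac12-\tfrac12\int k(s,t)\sqrt{x(s)}\,ds\in[0,1].$$
The latter term is convex. It is continuous in measure on $C$ by Vitali's theorem, since the functions $\sqrt y$ are bounded in $L^2$. As $C$ is closed in measure, Corollary 4.5 shows that $A^F$ is maximal monotone of type (FPV).

The interiority condition of [6] fails here. Indeed, if the cone generated by $C-x$ were a subspace for some $x\in C$, it would be all of $L^1$. Then every nonnegative integrable function would be dominated by a multiple of $x$, which is false.

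The criterion of [13] does not apply either. For $y_n=n\mathbf 1_{[1-1/n,1]}$ and $x\in C$,
$$\lim_nF(x,y_n)=-1+\tfrac12\int\sqrt x\le-\tfrac12.$$
Hence a weak* cluster point $x^{**}$ of $(y_n)$ satisfies $\langle x^{**}-x,\,0-x^*\rangle\ge\frac12$ for all $(x,x^*)\in\operatorname{gr}A^F$. Type (NI) requires the infimum of these numbers to be nonpositive, so $A^F$ is not of type (NI).
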